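# On the Limits of Coalition Sampling and the Power of a Second Stage for Approximating Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

KernelSHAP and related estimators of the Shapley value draw coalitions from a sampling distribution, and much effort has gone into tailoring this distribution to the game. We determine what tailoring can achieve in the worst case for monotone games with $n$ players and total worth 1, given $T$ evaluations. Our rates refer to the expected squared Euclidean error, hold up to powers of $\ln(nT)$, and assume $n\ge C\ln(nT)$. There are three findings. (i) If all coalitions are chosen in advance, the optimal error is $\min\{n/T,1/\sqrt T\}$, even for simple games, and a projection of Unbiased KernelSHAP attains it. Retuning the distribution arbitrarily often does not improve this rate, as long as every draw involves a fresh relabeling of the players whose density is at most $n^2$ times the uniform one. (ii) Two batches of evaluations achieve the error $1/T$ if the second batch may return to coalitions from the first. Further batches do not improve this rate. (iii) For monotone games that are concave or convex, one batch already achieves $1/T$. In particular, estimating the Shapley–Shubik index of a black-box simple game to a small constant $\ell_1$ error takes about $n^2$ evaluations by sampling, whereas about $n$ suffice in two stages.

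**Keywords:** cooperative game theory; Shapley value; importance sampling; stratified sampling; adaptivity; minimax lower bounds

## 1. Introduction

The Shapley value [1] of a game that is accessible only through evaluations usually has to be estimated. Its least squares characterization underlies KernelSHAP [2], Unbiased KernelSHAP (UKS) [3], and the estimators of Benati et al. [4]. Pollmann and Staudacher [5] compared these methods and showed that UKS and least squares sampling (LSS) differ only in their sampling distributions. They found that neither dominates the other, and that the same holds for LSS and its stratified relative S-LSS. They concluded that the sampling strategy should be tailored to the game, and suggested a two-stage algorithm whose first stage selects the strategy for the second [5, Sections 5.3.4 and 5.5.2].

Much of the literature follows this program. Sampling distributions have been optimized in advance [6–8], learned from pilot samples [9,10], and updated sequentially [11]. The resulting guarantees grow with the number of players. For bounded games, the best of them requires $O(n/\epsilon^2)$ evaluations for Euclidean error $\epsilon$ [8]. For voting games, permutation sampling reaches $\ell_1$ error $\epsilon$ with $O(n/\epsilon^2)$ permutations [12], that is, with $O(n^2/\epsilon^2)$ evaluations fixed in advance. Fully sequential methods show empirical gains over fixed designs [13,14], but they lie outside the efficiency theory of Liu et al. [10, Section 7]. The lower bounds of Bachrach et al. [15] concern the index of one player and do not distinguish between ways of choosing coalitions. Adaptivity is known to help in related problems, such as monotonicity testing [16] and the approximation of vectors [17]. We are not aware of a published separation of this kind for the Shapley value.

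Three questions arise. (i) Can any sampling strategy, however well tailored, remove the factor $n$ on monotone games? (ii) If not, what should a second stage do instead of selecting a strategy? (iii) How many stages are needed? The last question matters because evaluations within a stage can run in parallel.

We answer these questions up to logarithmic factors for monotone games of total worth 1, when $n\ge C\ln(nT)$.

- Theorem 1, our main result, gives the lower bound $\min\{n/T,1/\sqrt T\}$ on simple games. It covers every estimator that fixes its coalitions in advance, including biased and nonlinear ones. It also covers every estimator that adaptively allocates fresh samples to coalition sizes and players (Definition 2).
- Theorem 2 shows that two stages suffice for the error $1/T$. The estimator applies to arbitrary games, with a bound in terms of their marginal contributions.
- Theorem 3 shows that both rates are optimal, and that one stage suffices for concave and convex games, which include airport games.

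A simple baseline puts the second result in context. Bisection finds the pivotal player of a random permutation in about $\log_2 n$ stages, which gives the error $O(\ln n/T)$ for simple games. Restricted to two stages, this search costs about $\sqrt n$ evaluations and gives only $O(\sqrt n/T)$.

The lower bound combines Assouad's method [18] with a chaining argument. Random monotone functions with several levels also appear, in a different construction, in lower bounds for property testing [19]. The upper bounds use multilevel Monte Carlo [20], sampling proportional to size [21], and the random partitions of the count-min sketch [22].

Section 2 fixes the notation. Section 3 proves the lower bound, and Section 4 develops the two-stage estimator. Section 5 supplies the matching bounds, and Section 6 concludes.

## 2. Preliminaries on Cooperative Games and Shapley Value Estimators

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, $H_n$ is the $n$-th harmonic number, and $\mathrm{TV}$ is the total variation distance.

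### 2.1. Games and the Shapley Value

A game on $N=\{1,\dots,n\}$, $n\ge2$, is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $\Delta_i(S)=v(S\cup\{i\})-v(S\setminus\{i\})$. The Shapley value is
$$\phi_i=\mathbb E\,\Delta_i(\mathrm{Pre}_i),$$
where $\mathrm{Pre}_i$ is the set of predecessors of $i$ in a uniformly random order of $N$. Adding null players does not change the values of the others.

A *$p$-random* subset contains each element independently with probability $p$. Let $\mu_p$ be the law of a $p$-random subset of $N$. By Owen's representation [23],
$$\mathrm{Pre}_i\ \text{ has the law of }\ S\setminus\{i\},\quad\text{where } p\sim\mathcal U[0,1]\text{ and }S\sim\mu_p. \tag{1}$$
The least squares form of the Shapley value [5, Equations (23) and (68)] is
$$\phi_i=\frac{v(N)}n+\sum_{0<|S|<n}w_i(S)v(S),\qquad w_i(S)=\binom n{|S|}^{-1}\left(\frac{\mathbb 1_{i\in S}}{|S|}-\frac{\mathbb 1_{i\notin S}}{n-|S|}\right). \tag{2}$$
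Note that $|w_i(S)|\le\binom n{|S|}^{-1}$ and $\sum_S|w_i(S)|\le2$.

We call $v$ *normalized monotone* if all $\Delta_i(S)\ge0$ and $v(N)=1$. Such a game is *simple* if it takes only the values 0 and 1, and then $\boldsymbol\phi$ is its Shapley–Shubik index. A game is *concave* (*convex*) if each $\Delta_i(S)$ is non-increasing (non-decreasing) in $S$.

### 2.2. Stages and Sampling Strategies

An estimator with budget $T$ is a randomized algorithm that always uses at most $T$ evaluations of $v$. Its output $\hat{\boldsymbol\phi}$ may be any function of what it has seen.

**Definition 1.** *An estimator has $s$ stages if it evaluates $s$ lists of coalitions, where each list depends on $v$ only through the values found in earlier lists.*

**Definition 2.** *Let $\kappa\ge1$. A $\kappa$-sampling estimator works in any number of rounds. In each round it uses all previous observations to select a list $(S_1,\dots,S_t)$ of coalitions and a distribution $Q$ on the permutations of $N$ with $\max_\pi Q(\pi)\le\kappa/n!$. It then draws $\pi\sim Q$ and evaluates $v$ at $\pi(S_1),\dots,\pi(S_t)$.*

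A uniform coalition of a chosen size, a complementary pair, and the chain of a random permutation can each be drawn with $\kappa=1$. Conditioning on $\pi(1)=i$ gives $\kappa=n$. This yields a uniform coalition of a chosen size containing player $i$, or a marginal contribution of $i$ at a chosen position. Definition 2 therefore covers any data-driven switching between LSS, S-LSS and UKS, the allocation rules of [9,11], and any learned distribution of coalition sizes combined with any surrogate model.

**Remark 1.** Every one-stage estimator can be turned into a 1-sampling estimator with a single round: relabel the players uniformly at random, run the estimator, and undo the relabeling. On a class of games that is closed under relabeling, this does not increase the worst-case expected error.

## 3. A Lower Bound for All Sampling Strategies

We hide a small perturbation in the weights of a voting game with $k$ players and mask it with monotone noise at every scale. Informally, the noise changes by about $\delta$ between coalitions that differ in a fraction $\delta$ of the players. Comparing them then yields Fisher information of order $\delta k/\delta^2$. The comparison is visible only if the coalitions lie within $\delta$ of the quota, which has probability about $\delta$ for a fresh draw. Each evaluation thus reveals only about one unit of information per player, at every scale. The rest of this section makes this precise.

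### 3.1. A Family of Simple Games

Fix $T\ge2$ and $\kappa\ge1$. Put $\ell=\ln(2\kappa T)$ and $b=\lceil C_0\ell\rceil$, and assume $n\ge2b$. Let $J\ge1$ be the largest integer with
$$k:=b2^J\le\min\{n,\sqrt{Tb^7}\},$$
and set
$$\eta=\frac{10^{-4}}{\sqrt{Tb^7}},\qquad\gamma=2e^{-b/128}.$$
Then $k\eta\le10^{-4}$. Since $\kappa,T\le e^{b/C_0}$, a sufficiently large absolute constant $C_0$ ensures
$$b\ge32,\quad J\le b,\quad \kappa T^2\big(b^2e^{-b}+(k+1)\gamma\big)\le\frac1{200},\quad 2k(k+1)\gamma\le\Big(\frac\eta{50}\Big)^2. \tag{3}$$

For $0\le j\le J$ let $A_j=\{1,\dots,b2^j\}$. The $k$ players in $A_J$ are *active*, and the others will be null players. We call $S\cap A_j$ the *trace* of $S$ on $A_j$. Define
$$\varepsilon_j=\frac1{J|A_j|}\quad(j<J),\qquad\varepsilon_J=\frac1k,\qquad u(S)=\sum_{j=0}^J\varepsilon_j|S\cap A_j|.$$
The function $u$ is additive with $u(N)=2$, and each player has weight at most $\sum_j\varepsilon_j\le2/b\le1/16$.

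For every $j$ and every $E\subseteq A_j$, let $\xi_j(E)$ be an independent random variable with density
$$\rho(x)=30x^2(1-x)^2\,\mathbb 1_{0<x<1}.$$
This density is continuously differentiable on $\mathbb R$, is bounded by 2, and satisfies $\int_0^1(\rho')^2/\rho=40$.

For $a\in[0,\eta]^k$ write $a(S)=\sum_{i\in S\cap A_J}a_i$. Given a quota $\theta\in[1/2,3/2]$, define
$$g(S)=u(S)+a(S)+\sum_{j=0}^J\varepsilon_j\xi_j(S\cap A_j),\qquad v(S)=\mathbb 1_{g(S)\ge\theta}. \tag{4}$$
Each map $S\mapsto|S\cap A_j|+\xi_j(S\cap A_j)$ is monotone, because $\xi_j$ takes values in $[0,1]$. Moreover, $0\le g-u\le1/8$. Hence $v$ is a simple game.

Call $S$ *critical* if $3/8\le u(S)\le3/2$. The value of a non-critical coalition does not depend on $a$, $\theta$ or $\xi$.

**Lemma 1.** *For all $s\in\{0,\dots,k\}$ and $E\subseteq A_0$, a uniform $s$-subset of $A_J$ is critical and has trace $E$ on $A_0$ with probability at most $(k+1)\gamma$.*

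**Proof.** First let $S$ be $p$-random. The squared weights of $u$ sum to at most $4/b$, so Hoeffding's inequality gives
$$\mathbb P\big(|u(S)-2p|\ge1/8\big)\le\gamma. \tag{5}$$
If $p\notin[1/8,7/8]$, then $S$ is critical with probability at most $\gamma$. Otherwise it has trace $E$ with probability at most $(7/8)^b\le\gamma$. Now take $p=s/k$ and condition on $|S|=s$. This event has probability at least $1/(k+1)$, since $s$ is the mode of the binomial distribution. □

### 3.2. The Shapley Values of These Games

For an active player $i$, let $\Phi_i(a,\theta)=\mathbb E_\xi\,\phi_i$. If $a_i\le\eta/2$, let $a^{+i}$ arise from $a$ by adding $\eta/2$ to $a_i$, and put
$$d_i(a,\theta)=\Phi_i(a^{+i},\theta)-\Phi_i(a,\theta).$$

**Lemma 2.** *For all admissible $a$ and $\theta$:*

*(a) $\mathbb E_\xi|\phi_i-\Phi_i(a,\theta)|\le\eta/50$.*

*(b) $0\le d_i(a,\theta)\le\eta$.*

*(c) $\int_{1/2}^{3/2}d_i(a,\theta)\,d\theta\ge\eta/10$.*

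**Proof.** We work in the $k$-player game on $A_J$.

(a) Group the terms of (2) by their trace $E$ on $A_0$. Different groups involve different noise variables and are therefore independent. Let $\lambda_E$ be the sum of $|w_i(S)|$ over the critical coalitions of group $E$. The group's contribution ranges over an interval of length at most $\lambda_E$. Summing Lemma 1 over the sizes gives $\lambda_E\le k(k+1)\gamma$. Since $\sum_E\lambda_E\le2$, we get $\operatorname{Var}_\xi\phi_i\le2k(k+1)\gamma$. Now apply (3).

(b) Raising $a_i$ affects only coalitions that contain $i$. With $P=\mathrm{Pre}_i\cup\{i\}$, we therefore have
$$d_i(a,\theta)=\mathbb P\big(g(P)<\theta\le g(P)+\eta/2\big). \tag{6}$$
Condition on $\xi_0,\dots,\xi_{J-1}$ and on the order of the other players. Then $P$ is uniform on a chain $P_1\subset\dots\subset P_k$, and $kg(P_s)=t_s+\xi_J(P_s)$ for fixed numbers with $t_{s+1}-t_s\ge1$. The conditional probability in (6) equals
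$$\frac1k\int_0^{k\eta/2}\sum_{s=1}^k\rho(k\theta-t_s-x)\,dx.$$
For each $x$, at most one summand is non-zero. The expression is thus at most $\eta$.

(c) By (1), we may take $P=S\cup\{i\}$, where $S$ is $p$-random and $p$ is uniform. If $1/2\le u(S)\le5/4$, then the interval $(g(P),g(P)+\eta/2]$ lies in $[1/2,3/2]$. Applying (5) for $p\in[5/16,9/16]$ shows that this has probability at least $(1-\gamma)/4\ge1/5$. Integrating (6) over $\theta$ proves the claim. □

### 3.3. The Information Gained by Sampling

We first record a standard consequence of the chain rule for Fisher information.

**Lemma 3.** *Consider finitely many observations $Y_t=\langle h_t,a\rangle+\zeta_t$. The $\zeta_t$ are independent with density $\rho$, and $h_t\in\mathbb R^k$ is a bounded function of $Y_1,\dots,Y_{t-1}$. Let $F_i(a)=\mathbb E_a\sum_th_{t,i}^2$. Then the laws of $(Y_t)_t$ under $a$ and $a^{+i}$ have total variation distance at most*
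$$\sqrt{10}\int_0^\eta F_i(a_1,\dots,a_{i-1},x,a_{i+1},\dots,a_k)^{1/2}\,dx.$$

**Proof.** The joint density $f_a(y)=\prod_t\rho(y_t-\langle h_t,a\rangle)$ is continuously differentiable in $a$, and its derivative vanishes wherever $f_a$ does. The score
$$\partial_{a_i}\ln f_a=-\sum_th_{t,i}\,(\rho'/\rho)(\zeta_t)$$
is a sum of martingale differences, so its second moment is $40F_i(a)$. Hence $\frac12\int|\partial_{a_i}f_a|\,dy\le\sqrt{10F_i(a)}$. Integrate over $a_i$. □

Fix a $\kappa$-sampling estimator with budget $T$. We may assume that it stops if it receives answers that no simple game could give. We encode all its random choices, including the permutations, in a seed that is independent of $\xi$. The *transcript* consists of the seed and the observed values. Let $\mathcal P_{a,\theta}$ be its law when $\xi$ is random.

**Proposition 1.** *For every $\theta$,*
$$\frac1k\sum_{i=1}^k\mathbb E\,\mathrm{TV}\big(\mathcal P_{a,\theta},\mathcal P_{a^{+i},\theta}\big)\le\frac1{50},$$
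*where, in the $i$-th term, $a$ is uniform on $\{a\in[0,\eta]^k:a_i\le\eta/2\}$.*

**Proof.** *Step 1: Bad rounds are unlikely.* Call a round *regular* if any two coalitions $S,S'$ evaluated in it satisfy
$$S\cap A_j=S'\cap A_j\ \Longrightarrow\ |(S\triangle S')\cap A_{j'}|\le2^{-j}|A_{j'}|\qquad(0\le j<j'\le J). \tag{7}$$
Call a round *bad* if it is not regular, or if one of its critical coalitions has the same trace on $A_0$ as a coalition from an earlier round.

Condition on the past and on the selected list, and suppose first that $\pi$ is uniform. Given its size $s$, the set $(S\triangle S')\cap A_{j'}$ is a uniform $s$-subset of $A_{j'}$. If $s>2^{-j}|A_{j'}|$, it misses $A_j$ with probability at most
$$(1-|A_j|/|A_{j'}|)^s\le e^{-b}.$$
Likewise, $S\cap A_J$ is uniform given its size, so Lemma 1 applies to each earlier trace.

Replacing the uniform distribution by $Q$ multiplies probabilities by at most $\kappa$. A round with $t$ coalitions is therefore bad with conditional probability at most $\kappa tT(b^2e^{-b}+(k+1)\gamma)$. The lengths $t$ sum to at most $T$. By (3), some round is bad with probability at most $1/200$.

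*Step 2: An idealized experiment.* In the idealized experiment, each round uses an independent copy of $\xi$, and all coalitions in an irregular round receive the answer 0.

Consider a transcript without bad rounds. In the real experiment, the answers in its different rounds depend on disjoint sets of noise variables. Given the seed, such a transcript thus has the same probability in both experiments. The two laws of the transcript are consequently within total variation distance $1/200$, for every $a$. It remains to prove the bound $1/100$ in the idealized experiment. We do so for every fixed seed.

*Step 3: Revealing a round from coarse to fine.* Consider a regular round. A *cell* of level $j$ is a non-empty class of its coalitions with a common trace on $A_j$. The cells form a forest under refinement. For a cell $K$, let $R_K$ be its first member and let $K^-$ be its parent. At level 0, put $R_{K^-}=\emptyset$.

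To *open* a cell $K$ of level $j$ means to observe
$$Y_K=\xi_j(R_K\cap A_j)+\frac{a(R_K)-a(R_{K^-})}{\varepsilon_j}. \tag{8}$$
Suppose that the cells $K_0,\dots,K_j=K$ on the path to $K$ have been opened. Without knowing $a$, one can then compute
$$Z_K:=u(R_K)+\sum_{j'\le j}\varepsilon_{j'}Y_{K_{j'}}=u(R_K)+a(R_K)+\sum_{j'\le j}\varepsilon_{j'}\xi_{j'}(R_K\cap A_{j'}). \tag{9}$$
Let $S\in K$. If $j=J$, then $Z_K=g(S)$. If $j<J$, then (7) gives
$$|g(S)-Z_K|\le2^{-j}u(N)+2^{-j}k\eta+\sum_{j'>j}\varepsilon_{j'}\le3\cdot2^{-j}. \tag{10}$$

We open all cells of level 0. We open the children of an opened cell $K$ of level $j<J$ exactly when $|Z_K-\theta|\le3\cdot2^{-j}$. By (10), every evaluated coalition $S$ satisfies $v(S)=\mathbb 1_{Z_K\ge\theta}$, where $K$ is the deepest opened cell containing $S$.

The observations (8) therefore determine the answers in this round, and hence the coalitions of the next round. Each observation uses a new noise variable, and the choice of the next cell depends only on earlier observations. We list the observations of all rounds in order and pad them to length $T(J+1)$ with terms for which $h_t=0$. This is an experiment as in Lemma 3, and it determines the transcript.

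*Step 4: Bounding the information.* For a cell of level 0, the coefficient vector $h$ of $a$ in (8) satisfies $\|h\|_2^2\le k/\varepsilon_0^2=kJ^2b^2$.

Now let $K$ have level $j\ge1$. The coalitions $R_K$ and $R_{K^-}$ agree on $A_{j-1}$. By (7) and $\varepsilon_j\ge1/(Jb2^j)$,
$$\|h\|_2^2\le2^{1-j}k/\varepsilon_j^2\le2^{j+1}kJ^2b^2.$$
Given the earlier rounds, the cells of the current round are fixed. The right-hand side of (9) for $K^-$ has a density bounded by $2/\varepsilon_0=2Jb$, because it contains a fresh noise variable of level 0. So $K$ is opened with probability at most
$$6\cdot2^{1-j}\cdot2Jb=24\cdot2^{-j}Jb.$$
The powers of 2 cancel, and the expected contribution of $K$ to $\sum_t\|h_t\|_2^2$ is at most $48kJ^3b^3$. A round has at most as many cells per level as it has coalitions. Hence, for every $a$,
$$\sum_{i=1}^kF_i(a)\le Tk\,(J^2b^2+48J^4b^3)\le49\,Tkb^7.$$
Average the bound of Lemma 3 over the coordinates other than $i$, and then over $i$. By Jensen's inequality, the result is at most $7\sqrt{10}\,\eta\sqrt{Tb^7}<1/100$. □

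### 3.4. Concluding the Lower Bound

**Theorem 1.** *Let $T\ge2$, $\kappa\ge1$, $\ell=\ln(2\kappa T)$ and $n\ge C\ell$. Every $\kappa$-sampling estimator with budget $T$ satisfies*
$$\max_v\,\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_1\ge c\min\Big\{1,\frac n{\sqrt{T\ell^7}}\Big\},\qquad
\max_v\,\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\ge c\min\Big\{\frac n{T\ell^7},\frac1{\sqrt{T\ell^7}}\Big\},$$
*where $v$ ranges over the simple games on $N$. The same bounds hold, with $\kappa=1$, for every one-stage estimator.*

**Proof.** Draw $a$ and $\theta$ uniformly and independently, and let $v$ be the random game (4). Fix an active player $i$, and pair each $a$ satisfying $a_i\le\eta/2$ with $a^{+i}$.

The two laws of the transcript have a common part of mass $1-\mathrm{TV}$, and the two values of $\Phi_i$ differ by $d_i$. By the triangle inequality, the average of $\mathbb E|\hat\phi_i-\Phi_i|$ over the pair is at least $d_i(1-\mathrm{TV})/2$. Lemma 2(b), Lemma 2(c) and Proposition 1 give
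$$\sum_{i=1}^k\mathbb E|\hat\phi_i-\Phi_i|\ge k\Big(\frac\eta{20}-\frac\eta2\cdot\frac1{50}\Big)=\frac{k\eta}{25}.$$
By Lemma 2(a), $\sum_{i\le k}\mathbb E|\hat\phi_i-\phi_i|\ge k\eta/50$. The Cauchy–Schwarz inequality then yields $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\ge k\eta^2/2500$.

Since $k>\frac12\min\{n,\sqrt{Tb^7}\}$ and $b\le(C_0+1)\ell$, both bounds follow. Remark 1 gives the last claim. □

## 4. Approximating Shapley Values in Two Stages

Theorem 1 exploits the fact that a fresh coalition rarely lies where the game changes quickly. The first stage of our estimator finds such coalitions, and the second stage examines their neighborhoods.

In this section, $v$ is an arbitrary game. Put
$$M_q=\sum_{i\in N}\mathbb E|\Delta_i(\mathrm{Pre}_i)|^q\qquad(q=1,2).$$
For a normalized monotone game, $M_1=1$ and $M_2\le1$. We use the parameters
$$L=\lceil\log_2n\rceil,\qquad r=1+\lceil\log_{3/2}(4n^2)\rceil,\qquad\delta_j=2^{-j}\ \ (1\le j\le L),\qquad\delta_{L+1}=0.$$

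### 4.1. Anchors and Probes

An *anchor* is a random pair $(S,D)$ of coalitions with $D\ne\emptyset$, drawn with probability
$$\frac1\Lambda\int_0^1\frac{\mu_p(S)\,\mu_p(S\triangle D)}{2p(1-p)}\,dp.$$
The normalizing constant satisfies
$$\Lambda\le\int_0^1\min\Big\{n,\frac1{2p(1-p)}\Big\}\,dp\le2+2\ln n.$$
Anchors have two properties.

**(A1)** Given $D$, the coalitions $S\triangle B$ and $S$ have the same law for every $B\subseteq D$. Indeed, each player in $D$ contributes the factor $p(1-p)$, whether or not it belongs to $S$.

**(A2)** For every function $f$, we have $\Lambda\,\mathbb E[\mathbb 1_{i\in D}f(S\setminus\{i\})]=\mathbb Ef(\mathrm{Pre}_i)$. This follows from (1), since two independent $p$-random sets differ at $i$ with probability $2p(1-p)$.

A *probe of level $j$* at $(S,D)$ is the smallest interval $I_j$ containing $r$ values $v(S\triangle B)$, where the sets $B$ are independent $\delta_j$-random subsets of $D$. In particular, $I_{L+1}=\{v(S)\}$. For $i\in D$, let $I_j^i$ be a probe of level $j$ at $(S\triangle\{i\},D)$.

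For each fixed $i$, the probes $I_j$ and $I_j^i$ of all levels are independent given the anchor. Probes for different players may be dependent, which permits sample reuse.

**Lemma 4.** *Probes $I_j^i$ for all $i\in D$ can be obtained from one list of at most $r2^j$ coalitions.*

**Proof.** For $j=L+1$, evaluate all coalitions $S\triangle\{i\}$. For $j\le L$, repeat the following $r$ times. Color the players in $D$ independently and uniformly with the residues modulo $2^j$, and evaluate $v(S\triangle E)$ for every color class $E$.

For player $i$, select its own class with probability $1-\delta_j$, and the class of the next color otherwise. For the selected class $E$, the set $B=E\triangle\{i\}$ is a $\delta_j$-random subset of $D$, and $S\triangle E=(S\triangle\{i\})\triangle B$. □

For intervals $I$ and $I'$, let $\operatorname{gap}(I,I')$ be the point of the interval $I'-I=\{y-x:x\in I,\,y\in I'\}$ that is closest to 0. This quantity is antisymmetric in its arguments. Define $\boldsymbol\Gamma_j\in\mathbb R^n$ by
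$$\Gamma_{j,i}=(1-2\cdot\mathbb 1_{i\in S})\operatorname{gap}(I_j,I_j^i)\quad(i\in D),\qquad\Gamma_{j,i}=0\quad(i\notin D).$$
Since $\delta_1=1/2$, the probes $I_1$ and $I_1^i$ are i.i.d. given the anchor. At the last level, $\Gamma_{L+1,i}=\mathbb 1_{i\in D}\Delta_i(S)$. By antisymmetry and (A2),
$$\mathbb E\boldsymbol\Gamma_1=\mathbf 0,\qquad\Lambda\,\mathbb E\boldsymbol\Gamma_{L+1}=\boldsymbol\phi. \tag{11}$$

For a fixed level $j\le L$, the *oscillation* $\omega$ is the diameter of $I_j\cup I_{j+1}$. Likewise, $\omega_i$ is the diameter of $I_j^i\cup I_{j+1}^i$.

**Lemma 5.** *(a) At every level $j\le L$, we have $\mathbb E\omega\le\frac32r2^{-j}M_1/\Lambda$.*

*(b) For $j\le L+1$ and $q\in\{1,2\}$, we have $\mathbb E\|\boldsymbol\Gamma_j\|_q^q\le4M_q/\Lambda$.*

**Proof.** Let $B\subseteq D$ be a random set that is independent of $S$ given $D$. Pass from $S$ to $S\triangle B$ one player at a time. By (A1), given $D$ and $B$, each intermediate coalition has the same law as $S$. Together with (A2), this yields
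$$\mathbb E|v(S\triangle B)-v(S)|^q\le n^{q-1}\sum_i\mathbb E\big[\mathbb 1_{i\in B}|\Delta_i(S)|^q\big]\le n^{q-1}M_q/\Lambda. \tag{12}$$

(a) For $q=1$ and a $\delta$-random $B$, the middle term of (12) equals $\delta M_1/\Lambda$. The oscillation is at most the sum of the distances of the $2r$ sampled values from $v(S)$. Hence $\mathbb E\omega\le r(\delta_j+\delta_{j+1})M_1/\Lambda$.

(b) Fix the anchor and $i\in D$. For one further $\delta_j$-random set $B$, let
$$Z=v(S\triangle B),\qquad Z'=v(S\triangle\{i\}\triangle B).$$
Call an interval $[x,y]$ *typical* for $Z$ if $\mathbb P(Z\ge x)\ge2/3$ and $\mathbb P(Z\le y)\ge2/3$. Consider the interval spanned by $r-1$ independent copies of $Z$. It violates the second condition only if all copies lie strictly below the smallest $y$ that satisfies it. This has probability at most $(2/3)^{r-1}$, and the first condition is symmetric.

Let $\mathcal E$ be the event that the last $r-1$ values of $I_j$ and of $I_j^i$ span intervals typical for $Z$ and $Z'$, respectively. Then
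$$\mathbb P(\mathcal E^c)\le4(2/3)^{r-1}\le n^{-2}.$$

On $\mathcal E$, both probes are typical. If $\min I_j^i>\max I_j$, then with probability at least $1/3$ over $B$ we have both $Z\le\max I_j$ and $Z'\ge\min I_j^i$. A negative gap is treated symmetrically. So, on $\mathcal E$,
$$|\Gamma_{j,i}|^q\le3\,\mathbb E_B|Z'-Z|^q=3\,\mathbb E_B|\Delta_i(S\triangle B)|^q.$$
By (A1) and (A2), these terms contribute at most $3M_q/\Lambda$ in total.

On $\mathcal E^c$, we bound $|\Gamma_{j,i}|$ by the distance between the first values of the two probes. Given the anchor, these values are independent of $\mathcal E$. By (A1) and (12), the contribution of each player is at most $n^{-2}n^{q-1}M_q/\Lambda$. Summing over the players adds at most $M_q/\Lambda$. □

The increment $\Gamma_{j+1,i}-\Gamma_{j,i}$ belongs to the pair of coalitions $S$ and $S\triangle\{i\}$. We divide it between them in proportion to their oscillations:
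$$G_{j,i}=\frac{2\omega}{\omega+\omega_i}\,(\Gamma_{j+1,i}-\Gamma_{j,i}), \tag{13}$$
with $G_{j,i}=0$ if $i\notin D$ or $\omega+\omega_i=0$.

**Lemma 6.** *For $j\le L$, we have $\mathbb E\mathbf G_j=\mathbb E\boldsymbol\Gamma_{j+1}-\mathbb E\boldsymbol\Gamma_j$ and*
$$\|\mathbf G_j\|_\infty\le2\omega,\qquad\mathbb E\|\mathbf G_j\|_1\le16M_1/\Lambda,\qquad\mathbb E\|\mathbf G_j\|_2^2\le64M_2/\Lambda.$$

**Proof.** The gaps at levels $j$ and $j+1$ both lie in the difference of the convex hulls of $I_j^i\cup I_{j+1}^i$ and $I_j\cup I_{j+1}$. This is an interval of length $\omega+\omega_i$. Hence $|\Gamma_{j+1,i}-\Gamma_{j,i}|\le\omega+\omega_i$, which gives the first inequality. The other two follow from $|G_{j,i}|\le2|\Gamma_{j+1,i}|+2|\Gamma_{j,i}|$ and Lemma 5(b).

On the event $i\in D$, exchange $S$ with $S\triangle\{i\}$, together with their probes. By (A1), this preserves the joint law. It leaves $\Gamma_{j,i}$ and $\Gamma_{j+1,i}$ unchanged and swaps $\omega$ with $\omega_i$. Averaging (13) with its image under the exchange proves the identity for the mean. □

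### 4.2. The Probe-and-Refine (PR) Algorithm

If $T<5rL$, the algorithm returns $\mathbf 0$. Otherwise, let $m$ be the largest power of two with $5rLm\le T$, and let $L'=\min\{L,\log_2m\}$. The levels $j=1,\dots,L'$ are processed independently and in parallel.

**Algorithm 1 (PR).**

1. *First stage.* For each level $j$, draw $m$ independent anchors. At each anchor, evaluate probes $I_j$ and $I_{j+1}$. Let $\omega^{(1)},\dots,\omega^{(m)}$ be the oscillations and $\bar\omega$ their mean.
2. *Second stage.* For each level with $\bar\omega>0$, select $m2^{-j}$ of its anchors independently and with replacement, with probabilities proportional to $\omega^{(t)}$. For each selection, obtain fresh probes $I_j^i$ and $I_{j+1}^i$ from Lemma 4, and compute $\mathbf G_j$.
3. *Output.* Let $\mathbf X_j$ be the average of $(\bar\omega/\omega)\,\mathbf G_j$ over the selections, or $\mathbf 0$ if $\bar\omega=0$. Return $\hat{\boldsymbol\phi}=\Lambda\sum_{j\le L'}\mathbf X_j$.

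Each level uses at most $2rm$ evaluations in the first stage and $3rm$ in the second. The budget is therefore always respected. The algorithm needs no knowledge of $M_1$ or $M_2$.

### 4.3. Analysis of the Error of PR

**Theorem 2.** *For every game and every budget $T\ge1$, the two-stage estimator PR satisfies*
$$\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le\frac{C\,(M_1^2+M_2)\ln^4n}{T}.$$
*For normalized monotone games, the error is thus at most $C\ln^4n/T$. The estimator is unbiased if $T\ge10rLn$.*

**Proof.** If $T<5rL$, the bound follows from $\|\boldsymbol\phi\|_2\le M_1$.

Otherwise, fix a level $j\le L'$. Let $\mathbf G^{(t)}$ be the vector that a selection of anchor $t$ would produce. The pairs $(\omega^{(t)},\mathbf G^{(t)})$ are independent copies of $(\omega,\mathbf G_j)$, and $\mathbf G^{(t)}=\mathbf 0$ whenever $\omega^{(t)}=0$.

Given the first stage, $\mathbf X_j$ has the same conditional mean as $\frac1m\sum_t\mathbf G^{(t)}$. Hence $\mathbb E\mathbf X_j=\mathbb E\mathbf G_j$, and the conditional mean has total variance at most $\mathbb E\|\mathbf G_j\|_2^2/m$. With the convention $0/0=0$, the expected conditional variance is at most
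$$\frac{2^j}m\cdot\frac1{m^2}\sum_{t,t'}\mathbb E\left[\omega^{(t')}\frac{\|\mathbf G^{(t)}\|_2^2}{\omega^{(t)}}\right]\le\frac{2^j}m\left(2\,\mathbb E\omega\;\mathbb E\|\mathbf G_j\|_1+\frac{\mathbb E\|\mathbf G_j\|_2^2}m\right).$$
For the terms with $t\ne t'$, we used independence and $\|\mathbf G_j\|_2^2\le2\omega\|\mathbf G_j\|_1$. Since $2^j\le m$, Lemmas 5(a) and 6 give
$$\Lambda^2\,\mathbb E\|\mathbf X_j-\mathbb E\mathbf X_j\|_2^2\le\frac{128\Lambda M_2+48rM_1^2}m. \tag{14}$$

By (11) and Lemma 6,
$$\boldsymbol\phi-\mathbb E\hat{\boldsymbol\phi}=\boldsymbol\phi-\Lambda\,\mathbb E\boldsymbol\Gamma_{L'+1}=\Lambda\sum_{L'<j\le L}\mathbb E\mathbf G_j.$$
This vanishes if $L'=L$, which holds for $T\ge10rLn$. If $L'<L$, then $2^{L'}=m$. The middle expression has $\ell_1$ norm at most $5M_1$ by Lemma 5(b). The last expression has $\ell_\infty$ norm at most $3rM_1/m$ by Lemmas 5(a) and 6. The squared bias is therefore at most $15rM_1^2/m$.

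Add (14) over the independent levels, and use $m>T/(10rL)$ and $\Lambda,r,L=O(\ln n)$. □

## 5. Comparison of One-Stage and Two-Stage Estimators

### 5.1. Projected UKS Matches the Lower Bound

**Proposition 2.** *For a normalized monotone game, let $\hat{\boldsymbol\phi}$ be the Euclidean projection of the UKS estimate with $T$ samples onto the probability simplex. Then*
$$\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le C\min\Big\{\frac{n\ln n}T,\frac{\ln^{3/2}n}{\sqrt T}\Big\}.$$

**Proof.** The UKS estimate $\mathbf x$ is unbiased. For $|v|\le1$, summing the variance formula in [5, Proposition 11] gives $\operatorname{Var}x_i\le2H_{n-1}/T$. Moreover, [5, Corollary 6] states that
$$\mathbb P(\|\mathbf x-\boldsymbol\phi\|_\infty\ge\epsilon)\le2n\exp\big(-T\epsilon^2/(8H_{n-1}^2)\big).$$
Integration gives $\mathbb E\|\mathbf x-\boldsymbol\phi\|_\infty\le C\ln^{3/2}n/\sqrt T$. Since $\boldsymbol\phi$ lies in the simplex,
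$$\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le\langle\mathbf x-\boldsymbol\phi,\hat{\boldsymbol\phi}-\boldsymbol\phi\rangle\le\min\big\{\|\mathbf x-\boldsymbol\phi\|_2^2,\ 2\|\mathbf x-\boldsymbol\phi\|_\infty\big\}.$$
Taking expectations proves the claim. □

### 5.2. Concave and Convex Games Need Only One Stage

In a normalized monotone concave game, removing a random fraction $\delta$ of *any* coalition costs at most $\delta$ on average. No first stage is then needed to locate exceptional coalitions.

**Proposition 3.** *For normalized monotone concave games, there is a one-stage estimator with budget $T$ and $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2\le C\ln^5n/T$. The same holds for normalized monotone convex games.*

**Proof.** The dual game $S\mapsto1-v(N\setminus S)$ has the same Shapley value as $v$, and duality exchanges the two classes. So let $v$ be concave.

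Draw a size $s\in\{1,\dots,n\}$ with probability $1/(sH_n)$, and then a uniform coalition $S$ of that size. Put $x_i=\mathbb 1_{i\in S}\Delta_i(S)$. Then $\boldsymbol\phi=H_n\mathbb E\mathbf x$, and concavity gives $\|\mathbf x\|_1\le v(S)\le1$.

For any coalition $R$ and a $\delta$-random $B\subseteq R$,
$$\mathbb E[v(R)-v(R\setminus B)]\le\delta. \tag{15}$$
To see this, fix an order of $R$. By concavity, $v(R\setminus B)$ is at least the sum of the marginal contributions that the remaining players make along this order of $R$. This sum has mean $(1-\delta)v(R)$.

For $1\le j<L$, color $S$ at random with $2^j$ colors, $r$ times independently. For $i\in S$, let $y_i$ be the minimum of $v(S)-v(S\setminus E)$ over the $r$ classes $E$ containing $i$. Put
$$x_i^j=\max\{y_i-2^{1-j},0\}\quad(i\in S),\qquad x_i^j=0\quad(i\notin S).$$
Also put $\mathbf x^0=\mathbf 0$ and $\mathbf x^L=\mathbf x$.

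Monotonicity gives $y_i\ge x_i$. By (15) with $R=S\setminus\{i\}$ and Markov's inequality, $y_i\le x_i+2^{1-j}$ except with probability $2^{-r}$. When this inequality holds, $0\le x_i-x_i^j\le\min\{x_i,2^{1-j}\}$. In any case $|x_i-x_i^j|\le1$. Therefore
$$\mathbb E\|\mathbf x^j-\mathbf x\|_2^2\le2^{1-j}+n2^{-r}\le3\cdot2^{-j}\qquad(0\le j\le L).$$

If $T<5rL$, return $\mathbf 0$. Otherwise, take $m$ and $L'$ from Section 4.2. For each $j\le L'$, average $m2^{-j}$ independent copies of $\mathbf x^j-\mathbf x^{j-1}$, and return $H_n$ times the sum of these averages. This takes one stage and at most $2rLm$ evaluations. The total variance is at most $18LH_n^2/m$, and the squared bias is at most $3H_n^2/m$. □

### 5.3. Arbitrarily Many Stages

The following elementary bound places no restriction on the estimator.

**Proposition 4.** *Let $T\ge2$ and $n\ge C\ln T$. Every estimator with budget $T$ has expected squared error at least $c/(T\ln T)$ on some simple game, and at least $c/(T\ln^5T)$ on some normalized monotone concave game.*

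**Proof.** Let $k=O(\ln T)$ be the smallest even number with $W:=\binom k{k/2}\ge2T$. Then $W\le8T$. On $k$ players, with all others null, let
$$v(S)=f(|S|)+h\,\zeta_S\,\mathbb 1_{|S|=k/2},$$
where the $\zeta_S$ are independent fair bits. The choice $f(s)=\mathbb 1_{s>k/2}$, $h=1$ gives simple games. The choice $f(s)=1-(1-s/k)^2$, $h=k^{-2}$ gives normalized monotone concave games, because $f$ then has increments at least $h$ and second differences $-2h$.

Given the transcript, at least $W/2$ bits are unobserved, and these remain independent and fair. By (2), each adds $h^2/(kW^2)$ to the total posterior variance of $\boldsymbol\phi$. The average squared error is thus at least $h^2/(16kT)$. □

### 5.4. Concluding Comparison

**Theorem 3.** *Let $T\ge2$ and $n\ge C\ln(nT)$. Up to factors polynomial in $\ln(nT)$, the smallest worst-case value of $\mathbb E\|\hat{\boldsymbol\phi}-\boldsymbol\phi\|_2^2$ attainable with budget $T$ is given by Table 1.*

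**Table 1.** Minimax squared errors for normalized monotone games.

| Games | One stage | $\kappa$-sampling, $1\le\kappa\le n^2$ | Two stages | Unrestricted |
|---|---|---|---|---|
| All | $\min\{n/T,\,1/\sqrt T\}$ | $\min\{n/T,\,1/\sqrt T\}$ | $1/T$ | $1/T$ |
| Simple | $\min\{n/T,\,1/\sqrt T\}$ | $\min\{n/T,\,1/\sqrt T\}$ | $1/T$ | $1/T$ |
| Concave | $1/T$ | $1/T$ | $1/T$ | $1/T$ |
| Convex | $1/T$ | $1/T$ | $1/T$ | $1/T$ |

**Proof.** The lower bounds follow from Theorem 1, Proposition 4 and duality. The upper bounds follow from Theorem 2, Propositions 2 and 3, and Remark 1. □

**Corollary 1.** *Let $0<\epsilon\le c$ and $n\ge C\ln(n/\epsilon)$. Suppose that the Shapley–Shubik index of every simple game on $N$ is to be estimated with expected $\ell_1$ error at most $\epsilon$. Then one-stage estimators and $n^2$-sampling estimators need at least*
$$\frac{c\,n^2}{\epsilon^2\ln^7(n/\epsilon)}$$
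*evaluations, whereas $Cn\ln^4n/\epsilon^2$ evaluations suffice for PR.*

**Proof.** For the lower bound, we may assume $T\le n^2/\epsilon^2$. Then $\ell=O(\ln(n/\epsilon))$, and the first inequality of Theorem 1 gives the claim. The upper bound follows from Theorem 2 and $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$. □

### 5.5. Critical Assessment

Theorem 1 is a worst-case statement. It does not rule out large gains from tailoring on particular games. The games (4) are randomly perturbed voting games, and we do not claim the bound for weighted voting games themselves. Methods that select individual coalitions sequentially, such as [13,14], fall outside Definition 2.

The constants in Section 3 are large, and the logarithmic exponents have not been optimized. The separation therefore concerns the growth in $n$ and does not predict rankings on small benchmarks. We have not tested PR numerically. Its guarantee for non-monotone games, as they arise in interpretable machine learning, is useful when $M_1^2+M_2$ is small.

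## 6. Summary, Conclusions, and Outlook

Pollmann and Staudacher [5] observed that none of their sampling strategies is best on every game, and proposed letting a first stage choose among them. For normalized monotone games with $n\ge C\ln(nT)$, our results determine the worst-case value of this proposal up to logarithmic factors.

First, choosing a strategy does not improve the rate. Projected UKS is already optimal among all one-stage and all $n^2$-sampling estimators, even on simple games. Second, a second stage removes the polynomial dependence on $n$ if it returns to the coalitions at which the first stage found the game to oscillate. Third, two stages are as good as arbitrarily many, and one stage is enough for concave and convex games.

It remains open to find the exact logarithmic factors, and to determine the one-stage rate for weighted voting games. On the practical side, it would be useful to know whether a variant of PR with smaller probes, applied to the residual of a KernelSHAP fit, improves on existing methods at moderate budgets.
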